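# An exact and consistent test for the selective neutrality hypothesis under arbitrary demography

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual tests of selective neutrality compare estimators of $\theta=4N\nu$, and they also react to population growth, subdivision and selection at linked sites. We propose a test which does not. Whenever a site is a singleton, its carrier is compared with another sequence at neighboring sites. Under neutrality, whatever the genealogy, the differences have independent fair signs. The null distribution is thus known exactly, and it is asymptotically normal with no mixing condition. Our main result is that selection breaks this symmetry in a universal way. In a Wright–Fisher diffusion with general mutation, recombination, fitness and past history, the carrier of a singleton among $n$ sequences differs from the others in any trait $b$, on average, by $-2n^{-1}\log n$ times the covariance of $b$ with present fitness, up to $O(1/n)$. Hence the test is consistent against every nonconstant genic fitness function. Moreover, fitness is identifiable from sequences sampled at a single time, with no demographic model and no class of sites known to be neutral.

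## 1. Introduction

Many statistics have been proposed to detect natural selection in a sample of DNA sequences. The best known, due to Tajima [22] and Fu and Li [7], are calibrated for a randomly mating population of constant size. They also reject after a bottleneck or under subdivision (Simonsen et al. [19]). Correcting for this is difficult, since the frequency spectrum does not determine the population's history (Myers et al. [13]), and selection biases the estimated history (Platt and Harris [15]).

Pinheiro et al. [14] sought a test with a tractable null distribution under weak assumptions. They proved asymptotic normality of the mean number of pairwise differences for independent sequences with mixing sites. Their null hypothesis, however, is an equality of diversity indices. This leaves open whether there is a test whose level is guaranteed by neutrality alone and which provably detects selection.

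There are partial answers. McDonald and Kreitman [12] control for the genealogy with a class of sites assumed to be neutral. Tests based on tree shape (Li [11], Dilber and Terhorst [2]) or on two-site spectra (Fenton et al. [5]) are designed to be robust to changes in the size of one population, but they respond to other neutral genealogies. Signed linkage disequilibrium has mean zero under neutrality and has been used to study selection (Sohail et al. [21], Good [8]).

The idea that recent genealogy carries information on fitness is found in Slatkin [20] and Dayarian and Shraiman [1]. The closest precursor of our statistic is the singleton density score of Field et al. [6], which infers recent frequency changes from nearby singletons and is calibrated by demographic simulation and genome-wide standardization. We know of no earlier test for which both validity under every neutral genealogy and consistency against general selection have been proved.

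We give such a test. Its level rests on a simple symmetry between two contemporaneous sequences, the one behind the relative rate test of Tajima [23] and the load comparisons of Do et al. [3]. The difficulty is to prove that selection destroys this symmetry when nothing is known about the other evolutionary forces. We do so by showing that the asymmetry at singletons has a term of order $n^{-1}\log n$ whose coefficient is the covariance of Robertson [17] and Price [16].

Section 2 formulates the null hypothesis. The test and its exact distribution are given in Section 3, and its behavior under selection in Section 4. Section 5 applies the results to the usual forms of selection and to the identification of fitness.

## 2. The hypothesis of selective neutrality

Tajima's statistic is a standardized difference of two estimators of $\theta$. They have the same mean when the genealogy is Kingman's coalescent with constant size, so this genealogy is part of what is tested. We want a hypothesis about the mutations only.

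Let $X_1,\dots,X_n$ be aligned sequences over $\{A,C,G,T\}$. A *column* is the vector of the $n$ nucleotides at one site.

**Definition 2.1.** A set $\mathcal N$ of sites is *neutral* if there is a $\sigma$-field $\mathcal G$ with the following properties.

- The columns outside $\mathcal N$ are $\mathcal G$-measurable.
- Given $\mathcal G$, the columns in $\mathcal N$ are independent. Each is generated by running a Markov chain down a rooted, dated tree whose leaves are the $n$ sequences, all at time $0$.
- The tree, the root nucleotide and the transition probabilities are $\mathcal G$-measurable and may depend on the site. The transition probabilities may vary with time, but not between branches at the same time.

This is how a model is built when the sites in $\mathcal N$ do not affect reproduction: one generates the pedigree, the crossovers and the other sites, and then adds the mutations. The trees are unrestricted. The definition therefore allows any size history, subdivision, admixture, selfing, multiple mergers, recombination, heterogeneous mutation rates, and selection at sites outside $\mathcal N$. Enlarging $\mathcal G$ shows that a subset of a neutral set is neutral.

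If the sequences are i.i.d. with independent sites, then all sites are neutral in this sense, whatever the nucleotide frequencies (take star-shaped trees). A valid test can therefore gain power only from associations between sites.

## 3. The test of selective neutrality based on singletons

Suppose that $n\ge3$ sequences are observed at $G$ genes, each with $K\ge2$ sites. A *design* consists of a marker site $a$, a nucleotide $c$, and a *score* $b$, which is a real function of the other $K-1$ sites.

Let $S_g$ be the event that exactly one sequence lacks $c$ at the marker of gene $g$. On $S_g$, let $I_g$ be that sequence and let $J_g$ be the first of the others. Writing $X_i^g$ for sequence $i$ at gene $g$, put

$$
(3.1)\qquad Z_g=\{b(X^g_{I_g})-b(X^g_{J_g})\}\,\mathbb I(S_g),\qquad T=\frac{\sum_g Z_g}{(\sum_g Z_g^2)^{1/2}},
$$

with $T=0$ if all the $Z_g$ vanish. Table 1 gives an example.

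TABLE 1. *The marker is the first site of each gene, $c$ is its outgroup nucleotide, and $b$ is the Hamming distance to the outgroup at the other two sites. Singletons at markers are in boldface.*

| Sequence | Gene 1 | Gene 2 | Gene 3 |
|---|---|---|---|
| outgroup | A CG | T GA | C TT |
| 1 | A CG | T AA | C TT |
| 2 | A CG | T AA | G TT |
| 3 | **G** TG | T GA | G TC |
| 4 | A TG | **C** GA | C TT |
| 5 | A CG | T AA | C TT |
| $Z_g$ | $+1$ | $-1$ | $0$ |

**Theorem 3.1.** *Suppose that the scored sites of all the genes form a neutral set. Given the remaining columns and $|Z_1|,\dots,|Z_G|$, the signs of the nonzero $Z_g$ are independent and uniform on $\{-1,1\}$. Under this conditioning, if some $Z_g\neq0$, then $P(T\ge x)\le e^{-x^2/2}$ for $x>0$, and*

$$
(3.2)\qquad \sup_x|P(T\le x)-\Phi(x)|\le 0.56\,\frac{\sum_g|Z_g|^3}{(\sum_gZ_g^2)^{3/2}}.
$$

*Proof.* Condition on $\mathcal G$, which fixes $S_g$, $I_g$ and $J_g$. At a scored site of gene $g$, the paths to $I_g$ and $J_g$ from their most recent common ancestor span the same time interval. The two nucleotides are thus i.i.d. given that of the ancestor, and hence exchangeable. Since the sites are conditionally independent, the $Z_g$ are conditionally independent and symmetric. The two bounds are Hoeffding's inequality [10] and the Berry–Esseen theorem for independent summands, with the constant of Shevtsova [18]. ∎

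The genes may be linked, and the markers may be under selection. The design may vary with the gene and may use $\mathcal G$-measurable information, such as an outgroup which branched off above the roots. When $b$ takes the values $0$ and $1$, the test is the binomial sign test, and the bound in (3.2) is $0.56/\sqrt m$, where $m$ is the number of nonzero $Z_g$.

The design can also be learned from the data. Among the finitely many designs with a $\{0,1\}$-valued score, choose one which maximizes $\sum Z_g$ over the first $\lfloor G/2\rfloor$ genes. Let $T^*$ be the statistic (3.1) for this design on the remaining genes. If all sites are neutral, Theorem 3.1 applies to each design conditionally on the first half of the genes. Hence the sign test based on $T^*$ is exact as well.

## 4. Asymptotics of the singleton test

Consider one gene. Let $\mu_t$ be the vector of frequencies of the haplotypes $y\in\{A,C,G,T\}^K$ at time $t\in[-\delta,0]$, where $\delta>0$. The sequences are an i.i.d. sample from $\mu_0$. We write $\mu(f)$ and $\operatorname{Cov}(f,f')$ for means and covariances under $\mu$, and $1_y$ for the indicator of $y$.

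We assume that $\mu_t$ solves the martingale problem for the Wright–Fisher generator (Ethier and Kurtz [4])

$$
(4.1)\qquad \mathcal L\Psi=\frac12\sum_{y,y'}\operatorname{Cov}(1_y,1_{y'})\,\partial_y\partial_{y'}\Psi+V(\nabla\Psi),
$$

$$
V(f)=\sum_l\mu(Q_lf)+\sum_Br_B\,(\mu^B-\mu)(f)+\operatorname{Cov}(w,f).
$$

Here $Q_l$ is the mutation rate matrix at site $l$. The measure $\mu^B$ is the product of the marginals of $\mu$ on a set $B$ of sites and on its complement, and $r_B\ge0$ is the corresponding recombination rate. The fitness $w=w(y,\mu)$ may include epistasis, dominance and frequency dependence. Gradients are centered so that $\mu(\nabla\Psi)=0$.

Time is in coalescent units, so a varying population size makes $Q_l$, $r_B$ and $w$ depend on $t$. We assume that they are measurable and differ from their values at time $0$ by $O(|t|)$, uniformly in $\mu$. We also assume that the off-diagonal mutation rates are bounded away from zero, and that $w$ at time $0$ is smooth in $\mu$.

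We treat two settings together.

- **(I)** The law of $\mu_{-\delta}$ is arbitrary, so nothing is assumed about earlier history. We put $\varepsilon=1$.
- **(II)** The population at time $-\delta$ is fixed for a haplotype $y^\circ$, and $c=y^\circ_a$. All mutation rates are multiplied by a factor $\varepsilon\in(0,1]$.

Constants, denoted by $C$, may depend on the model but never on $\varepsilon$. Setting (II) thus covers the rare-mutation limit.

Let $\theta_t/2$ be the rate of mutation away from $c$ at site $a$, and let $\theta=\theta_0$. Let $S$ and $Z$ be as in (3.1), and let $M$ be the event that all $n$ sequences have $c$ at site $a$.

**Theorem 4.1.** *As $n\to\infty$,*

$$
(4.2)\qquad C^{-1}n^{-\theta}\le P(M)\le Cn^{-\theta},\qquad P(S)=\theta P(M)\{1+O(n^{-1/2})\}.
$$

*For every score $b$ and every smooth function $F(\mu)$, with all quantities taken at time $0$,*

$$
(4.3)\qquad E[FZ\mid S]=-\frac{2\log n}{n}\,E\big[F\operatorname{Cov}(w,b)+\operatorname{Cov}(\nabla F,b)\,\big|\,M\big]+O\Big(\frac\varepsilon n\Big).
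$$

*In particular,*

$$
(4.4)\qquad E[Z\mid S]=-\frac{2\log n}{n}\,E[\operatorname{Cov}(w,b)\mid M]+O\Big(\frac\varepsilon n\Big).
$$

Informally, a singleton has mean age about $2n^{-1}\log n$. During that time its lineage mutates and recombines like any other, but it does not share the population's response to selection, which proceeds at rate $\operatorname{Cov}(w,b)$.

The proof uses moment equations for linkage disequilibrium, in the tradition of Hill and Robertson [9]. These do not close under selection, so we construct combinations which close up to a summable error.

We first fix notation. Put $\chi(y)=\mathbb I(y_a\ne c)$, $p=\mu(\chi)$ and $z=1-p$. The product rule for $\mathcal L$ is

$$
\mathcal L(\Psi\Psi')=\Psi\mathcal L\Psi'+\Psi'\mathcal L\Psi+\Gamma(\Psi,\Psi'),\qquad \Gamma(\Psi,\Psi')=\operatorname{Cov}(\nabla\Psi,\nabla\Psi').
$$

Let $h_t(y)=w(y,\mu)-\mu(w)-\chi(y)Q_a(y_a,c)$. Then

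$$
(4.5)\qquad \mathcal Lp=\frac{\theta_t}2z+\mu(\chi h_t),\qquad
\mathcal Lz^n=\binom n2pz^{n-1}-\frac{n\theta_t}2z^n-nz^{n-1}\mu(\chi h_t),
$$

and $\mu(\chi h_t)=O(p)$.

From now on, estimates indexed by $n$ are understood to hold uniformly for $-Ln^{-1/2}\le t\le0$, for each fixed $L$ and all large $n$. In particular $\theta_t=\theta+O(\varepsilon n^{-1/2})$.

**Lemma 4.2.** *Let $u_n$ be absolutely continuous on $[-\delta,0]$, with $|u_n|\le A$ for all $n$. Let $\kappa_n=n^2/2+O(n)$ and $\alpha_n(t)=\alpha+O(n^{-1/2})$, and define $f_n$ by*

$$
\dot u_n=\kappa_n(u_{n-1}-u_n)-\tfrac12n\alpha_nu_n+f_n .
$$

*(a) If $f_n\le CAn^{2-\alpha}e_n$ for numbers $e_n\ge0$, then $u_n\le C'An^{-\alpha}(1+\sum_{k\le n}e_k)$. A bound of the same form on $|f_n|$ gives the same bound on $|u_n|$.*

*(b) If $u_n\ge0$ and $f_n\ge0$, there is a fixed $n_1$ such that $u_n(0)\ge C^{-1}n^{-\alpha}\inf_{[-\delta/2,0]}u_{n_1}$ for $n\ge n_1$.*

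*Proof.* Write the equation as $\dot u_n=\lambda_n(\rho_nu_{n-1}-u_n)+f_n$, where

$$
\lambda_n=\kappa_n+\tfrac12n\alpha_n\ge n^2/4,\qquad \rho_n=\kappa_n/\lambda_n=1-\alpha/n+O(n^{-3/2}).
$$

Let $W_n=[-Ln^{-1/2},0]$. For $t\in W_n$, the interval $[t-Ln^{-3/2}/2,\,t]$ lies in $W_{n-1}$. Integrating over it expresses $u_n(t)$ as a convex combination of the initial value, with weight at most $e^{-L\sqrt n/8}$, and of values of $\rho_nu_{n-1}+f_n/\lambda_n$ on $W_{n-1}$.

In case (a), $U_n=n^\alpha\sup_{W_n}u_n^+$ therefore satisfies

$$
U_n\le(1+Cn^{-3/2})U_{n-1}+CAe_n+An^\alpha e^{-L\sqrt n/8}.
$$

Iteration gives the bound, and the two-sided version follows by considering $-u_n$.

In case (b), take $L=1$. Then $U_n=n^\alpha\inf_{W_n}u_n$ satisfies $U_n\ge(1-Cn^{-3/2})U_{n-1}$. Choose $n_1$ so large that these factors are positive and $W_{n_1}\subset[-\delta/2,0]$. ∎

We need majorants which keep track of $\varepsilon$. In setting (I) let $\iota\equiv1$. In setting (II) let $\iota(y)$ indicate that $y$ differs from $y^\circ$ at some site other than $a$. Put

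$$
\eta=\mu(\iota)+\varepsilon,\qquad \zeta=\mu(\chi\iota)+p\eta .
$$

In setting (I) these are simply $\eta=2$ and $\zeta=3p$.

**Lemma 4.3.** *On $[-\delta,0]$ we have $E\eta\le C\varepsilon$ and $E\zeta\le C\varepsilon^2$. For each fixed $j\ge0$,*

$$
Ez^n=O(n^{-\theta}),\qquad E[p^jz^{n-1}\eta]=O(\varepsilon n^{-j-\theta}),\qquad E[p^jz^{n-1}\zeta]=O(\varepsilon^2n^{-1-j-\theta}).
$$

*Proof.* Mutation increases $\mu(\iota)$ at rate $O(\varepsilon)$, and it increases $\mu(\chi\iota)$ at rate $O(\varepsilon\mu(\iota)+\varepsilon p)$. For recombination, $\mu^B(\iota)\le2\mu(\iota)$ and $\mu^B(\chi\iota)\le\mu(\chi\iota)+p\mu(\iota)$. Selection changes each of these two frequencies at a rate bounded by a multiple of itself. With (4.5) and the product rule, this gives

$$
\mathcal L\eta\le C\eta,\qquad \mathcal L\zeta\le C(\zeta+\varepsilon\eta).
$$

Gronwall's inequality yields the first two bounds.

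Next, $\Gamma(z,\eta)=p\mu(\iota)-\mu(\chi\iota)\le p\eta$, and hence

$$
\Gamma(z,\zeta)=-z\zeta+p\,\Gamma(z,\eta)\le(p-z)\zeta .
$$

For $\varphi\ge0$, (4.5) gives

$$
(4.6)\qquad \mathcal L(z^n\varphi)=\Big\{\Big(\binom n2+O(n)\Big)pz^{n-1}-\frac{n\theta_t}2z^n\Big\}\varphi+z^n\mathcal L\varphi+nz^{n-1}\Gamma(z,\varphi).
$$

Since $pz^{n-1}=z^{n-1}-z^n$, Lemma 4.2(a) applies to $E[z^n\varphi]$. For $\varphi=1$ and $\varphi=\eta$ we take $\alpha=\theta$ and $e_n=0$. For $\varphi=\zeta$ we take $\alpha=2+\theta$, and the source is at most $C\varepsilon E[z^n\eta]=O(\varepsilon^2n^{-\theta})$, so that $e_n=1$. This proves the case $j=0$. The other cases follow from $p^jz^{n-1}\le Cn^{-j}z^{\lfloor n/2\rfloor}$. ∎

Since $p\le\zeta/\varepsilon$, we also have $E[p^{j+1}z^{n-1}]=O(\varepsilon n^{-1-j-\theta})$.

**Lemma 4.4.** *The following hold at time $0$ for all large $n$.*

*(a) $Ez^n\ge C^{-1}n^{-\theta}$.*

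*(b) Let $y\neq y'$ both have $c$ at site $a$. In setting (II), suppose also that $y'=y^\circ$ and that $y$ differs from it at one site. Then $E[z^n\mu_y\mu_{y'}]\ge C^{-1}\varepsilon n^{-\theta}$.*

*(c) In setting (I), let $H(\mu)\ge0$ be Lipschitz and not identically zero on the face $\{p=0\}$. Then $E[z^nH]\ge C^{-1}n^{-\theta}$.*

*Proof.* Suppose that $\varphi\ge0$, $\Gamma(z,\varphi)\ge0$ and $z\mathcal L\varphi\ge-C\varphi$. Then (4.6), the identity $z^{n-1}=z^n+pz^{n-1}$ and Lemma 4.2(b) give

$$
(4.7)\qquad E[z^n\varphi](0)\ge C^{-1}n^{-\theta}\inf_{[-\delta/2,0]}E[z^{n_1}\varphi].
$$

For a monomial $\Psi=\mu_{y_1}\cdots\mu_{y_m}$, (4.1) shows that $\mathcal L\Psi+C\Psi$ is at least the inflow from monomials one mutation away. In setting (I), every monomial therefore has positive expectation at each $t>-\delta$. In setting (II), $E\mu_{y^\circ}^m\ge C^{-1}$, and hence $E[\mu_y\mu_{y^\circ}^m]\ge C^{-1}\varepsilon$ on $[-\delta/2,0]$.

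Now take $\varphi=1$ or $\varphi=\mu_y\mu_{y'}$ in (4.7), noting that $\Gamma(z,\mu_y)=p\mu_y\ge0$ and $z\ge\mu_{y'}$. This proves (a) and (b).

For (c), let $\bar\mu=\mu(\,\cdot\mid\chi=0)$. Since $\nabla\bar\mu(f)=(1-\chi)(f-\bar\mu(f))/z$, we have

$$
\Gamma(z,\bar\mu(f))=0,\qquad z\,\Gamma(\bar\mu(f),\bar\mu(f'))=\operatorname{Cov}_{\bar\mu}(f,f').
$$

The product rule applied to $z\bar\mu(f)=\mu((1-\chi)f)$ also gives $z\mathcal L\bar\mu(f)=O(1)$.

Choose a closed ball in the relative interior of the face, with center $m$ and radius $r$, on which $H$ is positive. Put $\psi=r^2-|\bar\mu-m|^2$ and $\varphi=\psi_+^3$. Then $z^n\varphi$ is $C^2$ for $n\ge3$, and $\Gamma(z,\varphi)=0$. The covariance matrix of $\bar\mu$ is uniformly elliptic on the ball, so

$$
z\mathcal L\varphi\ge C^{-1}\psi_+(r^2-\psi)-C\psi_+^2\ge-C'\psi_+^3 .
$$

Thus (4.7) applies.

It remains to see that its infimum is positive. The monomial $\prod_y\mu_y$ has positive expectation, so $\mu_s$ is interior with positive probability for every $s>-\delta$. Repeat the last calculation with $\mu$ in place of $\bar\mu$, for a small ball whose center moves along a segment in the interior. It gives $(\partial_t+\mathcal L)\varphi\ge-C\varphi$ for this moving bump. Starting from an interior point of the support of $\mu_s$, we conclude that $\mu_t$ charges every nonempty open set when $t>s$. The continuous function $t\mapsto E[z^{n_1}\varphi]$ is therefore positive on $[-\delta/2,0]$.

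Finally, $H(\mu)\ge H(\bar\mu)-Cp\ge C^{-1}\varphi-Cp$, while $E[pz^n]=O(n^{-1-\theta})$. ∎

*Proof of Theorem 4.1.* For a sequence of functions $\Psi_n(\mu)$, define

$$
\mathcal R\Psi_n=\mathcal L\Psi_n-\binom{n+1}2(\Psi_{n-1}-\Psi_n)+n\Big(1+\frac{\theta_t}2\Big)\Psi_n .
$$

If $|E\Psi_n|\le CA$ on $[-\delta,0]$, then Lemma 4.2(a) with $\alpha=2+\theta$ gives

$$
(4.8)\qquad E\mathcal R\Psi_n=O(An^{-\theta}e_n)\quad\Longrightarrow\quad E\Psi_n=O\Big(An^{-2-\theta}\Big(1+\sum_{k\le n}e_k\Big)\Big).
$$

For numbers $\gamma_n$ we have

$$
(4.9)\qquad \mathcal R(\gamma_n\Psi_n)=\gamma_n\mathcal R\Psi_n+\binom{n+1}2(\gamma_n-\gamma_{n-1})\Psi_{n-1}.
$$

All auxiliary scores and smooth functions below are bounded, with their derivatives, independently of $\varepsilon$.

*Step 1: the probability of a singleton.* By (4.5) and $\Gamma(p,z^n)=-npz^n$,

$$
\mathcal Rz^n=nz^n+O(npz^{n-1}),\qquad \mathcal R(pz^n)=\tfrac12\theta_tz^n+O(pz^n+np^2z^{n-1}).
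$$

With (4.9) and Lemma 4.3, this gives $E\mathcal R\{(p-\theta/n)z^n\}=O(\varepsilon n^{-1/2-\theta})$. By (4.8),

$$
E[pz^n]=(\theta/n)Ez^n+O(\varepsilon n^{-3/2-\theta}).
$$

Since $P(M)=Ez^n$, $P(S)=nE[pz^{n-1}]$ and $\theta\ge\varepsilon/C$, Lemmas 4.3 and 4.4(a) yield (4.2).

*Step 2: covariances with the score.* After subtracting a constant from $b$, we may assume that $b=0$ wherever $\iota=0$. Then $\tilde b=b-\mu(b)$ satisfies

$$
\mu(|\tilde b|)=O(\eta),\qquad \mu(\chi|\tilde b|)=O(\zeta).
$$

Let $H=\operatorname{Cov}(f,b)$ for a smooth $f(y,\mu)$. It has the form $\sum_{\iota(y)=1}\mu_yH_y(\mu)$ with smooth $H_y$. When $\iota(y)=1$, we have $V(1_y)=O(\eta)$ and $\operatorname{Cov}(\chi,1_y)=O(\zeta)$. Hence

$$
H=O(\eta),\qquad \mathcal LH=O(\eta),\qquad \Gamma(p,H)=O(\zeta).
$$

The calculation of Step 1 now gives

$$
(4.10)\qquad
\begin{aligned}
\mathcal R(z^nH)&=nz^nH+O(z^n\eta+nz^{n-1}\zeta),\\
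\mathcal R(pz^nH)&=\tfrac12\theta_tz^nH+O(z^n\zeta+npz^{n-1}\zeta).
\end{aligned}
$$

*Step 3: linkage disequilibrium.* Let $D=D_b=\operatorname{Cov}(\chi,b)$, so that $D=O(\zeta)$. Up to centering, its gradient is $(\chi-p)\tilde b$. Thus $\Gamma(p,D)=(1-2p)D$ and $\mathcal LD=-D+V((\chi-p)\tilde b)$.

Label each recombination event by the set $B$ which contains $a$, and put $b^{B,y}(y')=b(y'_B,y_{B^c})$. Evaluating the three parts of $V$ gives

$$
\begin{aligned}
\mathcal LD={}&\mu(\chi h_t\tilde b)-p\operatorname{Cov}(w,b)\\
&-\Big(1+\frac{\theta_t}2\Big)D+\sum_{l\ne a}D_{Q_lb}+\sum_Br_B\Big(\sum_y\mu_yD_{b^{B,y}}-D\Big).
\end{aligned}
$$

Write $\mathcal D$ for any finite sum $\sum_iD_{b_i}F_i(\mu)$, with scores $b_i$ and smooth $F_i$ which do not depend on $n$ or $t$. The second line above is then $\mathcal D+O(|t|\zeta)$.

By (4.5) and $\Gamma(z^n,D)=-nz^{n-1}(z-p)D$, we have exactly

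$$
\mathcal R(z^nD)=z^n\mathcal LD-nz^{n-1}\mu(\chi h_t)D .
$$

For smooth $F$ we also have $D\mathcal LF=\mathcal D+O(|t|\zeta)$ and

$$
\Gamma(F,z^nD)=z^n\{\mu(\chi\tilde b\,\nabla F)-p\operatorname{Cov}(\nabla F,b)\}-nz^{n-1}\mu(\chi\nabla F)D .
$$

Put $k_F=Fh_0+\nabla F$ and $H_F=\operatorname{Cov}(Fw+\nabla F,b)$, with $w$ taken at time $0$. The product rule gives

$$
(4.11)\qquad
\begin{aligned}
\mathcal R(z^nDF)={}&z^n\mu(\chi k_F\tilde b)-nz^{n-1}\mu(\chi k_F)D-pz^nH_F\\
&+z^n\mathcal D+O\big(|t|(z^n\zeta+npz^{n-1}\zeta)\big).
\end{aligned}
$$

By Lemma 4.3, every term on the right has expectation $O(\varepsilon^2n^{-1-\theta})$. Applying (4.8) with $e_n=1/n$ bounds $E[z^nD_bF]$ for every score $b$ and every smooth $F$. Hence

$$
(4.12)\qquad E[z^n\mathcal D]=O(\varepsilon^2n^{-2-\theta}\log n).
$$

*Step 4: removing selection on the carriers.* The first two terms of (4.11) can be made negligible by a small change in $F$. Let

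$$
F^*=F-\mu(\chi k_F).
$$

Then $F^*=F+O(p)$ and $\nabla F^*=\nabla F-\chi k_F+O(p)$. Consequently

$$
k_{F^*}=(1-\chi)k_F+O(p),\qquad H_{F^*}=H_F+O(\zeta).
$$

In (4.11) for $F^*$, the first two terms are therefore $O(pz^n\zeta+np^2z^{n-1}\zeta)$.

Write $H=H_F$, $g_n=E[z^nH]$ and $g_n'=E[pz^nH]$, and let $\omega_n=\varepsilon^2n^{-3/2-\theta}$. Lemma 4.3, (4.11) and (4.12) give

$$
(4.13)\qquad E\mathcal R(z^nDF^*)=-g_n'+O(\omega_n).
$$

*Step 5: the logarithm.* By Lemma 4.3, $g_n=O(\varepsilon n^{-\theta})$ and $g_n'=O(\varepsilon^2n^{-1-\theta})$. Moreover $g_{n-1}-g_n=g'_{n-1}$ and $g'_{n-1}-g'_n=O(\varepsilon^2n^{-2-\theta})$.

For $\gamma_n=-2/n$ we have $\binom{n+1}2(\gamma_n-\gamma_{n-1})=1+O(1/n)$. So (4.9) and (4.10) give

$$
(4.14)\qquad E\mathcal R\Big(-\frac2n\,pz^nH\Big)=g_n'-\frac\theta ng_n+O(\omega_n).
$$

For $\gamma_n=2\theta n^{-2}\log n$ we have

$$
\binom{n+1}2(\gamma_n-\gamma_{n-1})=\frac\theta n-n\gamma_n+O(\varepsilon n^{-2}\log n),
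$$

and in the same way

$$
(4.15)\qquad E\mathcal R\Big(\frac{2\theta\log n}{n^2}z^nH\Big)=\frac\theta ng_n+O(\omega_n).
$$

The main terms of (4.13)–(4.15) cancel. Applying (4.8) with $A=\varepsilon^2$ and the summable sequence $e_n=n^{-3/2}$, we obtain

$$
E[z^nDF^*]-\frac2ng_n'+\frac{2\theta\log n}{n^2}g_n=O(\varepsilon^2n^{-2-\theta}).
$$

Both $g_n'/n$ and $E[z^nD(F^*-F)]$ are of the order of the error. Thus

$$
(4.16)\qquad E[z^nDF]=-\frac{2\theta\log n}{n^2}E[z^nH]+O(\varepsilon^2n^{-2-\theta}).
$$

Finally, given $\mu_0=\mu$, the mean of $Z$ is

$$
nz^{n-2}\{z\mu(\chi b)-p\mu((1-\chi)b)\}=nz^{n-2}D .
$$

Apply (4.16) at time $0$ with $n-2$ in place of $n$, multiply by $n$, and divide by $P(S)$ using (4.2). Since $E[H\mid M]=g_n/P(M)=O(\varepsilon)$, this gives (4.3). ∎

We can now determine the power of the test. Say that selection is *directional* if, for some design and all large $n$,

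$$
(4.17)\qquad |E[\operatorname{Cov}(w,b)\mid M]|\ge C^{-1}\varepsilon .
$$

**Theorem 4.5.** *Suppose that each gene follows the same model (4.1), with directional selection. There is $n_0$, independent of $\varepsilon$, such that $T^*\to\infty$ in probability as $G\to\infty$ in either of these cases:*

*(a) $n\ge n_0$ is fixed and the genes form a stationary ergodic sequence;*

*(b) the genes are independent, $n\to\infty$ and $\log n=o(\log G)$.*

*The exact one-sided test based on $T^*$ then has power tending to one at every level.*

*Proof.* Rescale the score in (4.17) to take values in $[0,1]$. By (4.2) and (4.4), for $n\ge n_0$,

$$
|EZ|\ge m_n:=C^{-1}\varepsilon^2n^{-1-\theta}\log n .
$$

We have $b=\int_0^1\mathbb I(b>u)\,du$, and replacing an indicator by its complement changes the sign of $Z$. Hence some design with a $\{0,1\}$-valued score has $EZ\ge m_n$.

Let $\Delta$ be the largest deviation of the average of the $Z_g$ from its mean, over these finitely many designs and over the two halves of the genes. The selected design has average at least $m_n-3\Delta$ on the second half. Since $|Z_g|\le1$,

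$$
T^*\ge\sqrt{G/2}\,(m_n-3\Delta)
$$

whenever the right side is positive. In case (a), $\Delta\to0$ in probability by the ergodic theorem. In case (b), $\Delta=O_P(G^{-1/2})$ and $\sqrt G\,m_n\to\infty$. Finally, the exact p-value is at most $e^{-(T^*)^2/2}$ when $T^*>0$. ∎

## 5. Applications

We first consider genic selection, for which present fitness is a function of the haplotype alone. It may be purifying, positive or mixed, with any epistasis.

**Corollary 5.1.** *In setting (I), every nonconstant genic fitness is directional. In setting (II), this holds whenever some single mutation of $y^\circ$ changes fitness.*

*Proof.* Take $y$ and $y'$ which differ at one site and have different fitnesses, with $y'=y^\circ$ in setting (II). Let $a$ be another site and $c$ their common nucleotide there. Let $b$ be the fitness obtained after setting site $a$ to $c$. Since $w-b$ vanishes when $\chi=0$,

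$$
\operatorname{Cov}(w,b)=\operatorname{Var}(b)+O(\zeta)\ge\{w(y)-w(y')\}^2\mu_y\mu_{y'}-C\zeta .
$$

Lemmas 4.3 and 4.4(b) give (4.17). ∎

As a second example, take diploid selection at one site in setting (I), with a neutral marker. Let $b$ indicate an allele of frequency $q$, and let the genotypes have fitnesses $0$, $hs$ and $s\neq0$. Then

$$
\operatorname{Cov}(w,b)=s\,q(1-q)\{h+(1-2h)q\}.
$$

This has one sign for $0\le h\le1$, so Lemma 4.4(c) gives (4.17) for every degree of dominance from recessive to dominant.

Under symmetric balancing selection, the expectations in (4.17) may vanish, and we claim no power for the test. The weights $F$ in (4.3) show that even this kind of selection is determined by the law of the data.

**Theorem 5.2.** *Consider two models in setting (I), with possibly different histories, mutation rates and recombination rates, and with present fitnesses $w$ and $w'$. Suppose that they give the same law to the sample for every $n$. Then*

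$$
w(y,\mu)-w(y',\mu)=w'(y,\mu)-w'(y',\mu)
$$

*whenever $y$, $y'$ and all haplotypes in the support of $\mu$ agree at some site. In particular:*

*(a) if both fitnesses are genic, they differ by a constant;*

*(b) if there is a site on which neither fitness depends, through $y$ or through $\mu$, then all fitness differences agree at every $\mu$.*

*Proof.* The sample laws determine the moments of $\mu_0$, and hence its law. Fix $a$ and $c$, and put $v=w-w'$. Subtracting the two versions of (4.3) gives

$$
E[F\operatorname{Cov}(v,b)\mid M]=O(1/\log n)
$$

for every smooth $F$ and every score $b$.

For each haplotype $x$ with $x_a=c$, take $F(\mu)=v(x,\mu)$, and let $b$ indicate agreement with $x$ outside site $a$. Summed over $x$, the expressions $F\operatorname{Cov}(v,b)$ equal $\operatorname{Var}(v)+O(p)$. Since $E[p\mid M]=O(1/n)$, we get $E[\operatorname{Var}(v)\mid M]\to0$.

By Lemma 4.4(c), $\operatorname{Var}(v)$ vanishes identically on the face $\{p=0\}$. Hence $v(y,\mu)=v(y',\mu)$ whenever $y_a=y'_a=c$ and $\mu$ lies in the relative interior of this face. By continuity, the same holds on the whole face.

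For (a), any two haplotypes are joined by a chain of single changes, and consecutive members agree at some site because $K\ge2$. For (b), take $a$ to be the given site. ∎

## 6. Conclusions

Selective neutrality can be tested without a model for the genealogy and without a neutral reference class. The proposed test has an exact null distribution for every number of sequences and genes, with a normal approximation which holds uniformly over the null hypothesis. Under selection, the mean of its summands is governed by the covariance between the score and present fitness. This gives consistency against all genic selection, and the same expansion identifies fitness apart from demographic history.

The results have limits. The test needs phased sequences sampled at one time. Its null hypothesis excludes multinucleotide mutations within the scored sites, and mutation or error rates which differ between lineages. The power theorem assumes many genes with a common model, and random mating with Wright–Fisher drift over some recent period, however short. The leading term of (4.4) exceeds the error only by a factor of order $\log n$, and the threshold $n_0$ is not explicit, although it stays bounded as the mutation rates tend to zero. We have not studied the power at practical sample sizes.
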